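# Placing Objects for Multi-Object Operations with the Load Guarantees of Unrelated-Machine Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

An operation on several data objects needs communication unless all of them reside on one node. We study the placement of $n$ objects on $m$ nodes so as to minimize the total weight of the operations that are not local. Operations may have any size, each node has $d$ limited resources, and the demands of an object may vary arbitrarily between nodes. We assume that some placement respects all capacities. For every fixed $\varepsilon>0$, we give a randomized algorithm with expected polynomial running time whose expected cost is within a factor $O(\log n)$ of the best such placement. On every run, it exceeds the capacities by a factor of at most $\min\{d+1+\varepsilon,\ O(\log d/\log\log d)\}$. This gives $2+\varepsilon$ for one resource. Under complexity assumptions, known scheduling lower bounds show that the factor 2 is optimal and that the growth in $d$ is nearly optimal, even when communication is ignored. The best previous factor for this capacity model was $5d(1+\varepsilon)$, for two-object operations only. For those operations we also achieve cost ratio $O(\sqrt{\log n\log(md)})$. Our main tool is a rounding procedure that turns expected load bounds into guaranteed ones, at a constant-factor loss in the probability of separating any set of objects.

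## 1 Introduction

A distributed system can answer a request cheaply when the objects it names are stored together. Node capacities limit how often this can be arranged. Zhong, Shen, and Seiferas [24] formulated the resulting optimization problem and showed on search engine traces that good placements save much of the communication. Their analysis leaves three questions open:

- Their capacity bound holds in expectation. Can the load be bounded in the placement that is actually produced?
- Their guarantee concerns operations on two objects. Can larger operations be handled directly?
- They suggest adding constraints for resources other than storage. What does this do to the guarantee?

Some capacity violation is unavoidable for efficient algorithms. With no operations at all, the problem is makespan scheduling on unrelated machines. The best known violation factors there are 2 for one resource [18] and $O(\log d/\log\log d)$ for $d$ resources [13]. We therefore ask whether keeping communication low forces any *further* violation. The best earlier result, by Makarychev and Makarychev [19], allows two-object operations and has violation $5d(1+\varepsilon)$. This is exponentially larger than the scheduling bound.

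We show that the scheduling bounds can be attained together with a logarithmic approximation of the communication cost, for operations of any size. Table 1 lists the results. It assumes a feasible instance and a fixed $\varepsilon>0$. Costs are in expectation and are compared with the best placement that violates no capacity.

| | Objects per operation | Cost ratio | Violation, $d=1$ | Violation, large $d$ |
|---|---|---|---|---|
| Scheduling [13, 18] | no operations | – | $2$ | $O(\log d/\log\log d)$ |
| [19] | two | $O(\sqrt{\log n\log m})$ | $5+\varepsilon$ | $5d(1+\varepsilon)$ |
| **Theorem 3** | any number | $O(\log n)$ | $2+\varepsilon$ | $O(\log d/\log\log d)$ |
| **Theorem 4** | two | $O(\sqrt{\log n\log(md)})$ | $2+\varepsilon$ | $O(\log d/\log\log d)$ |

**Table 1.** Guarantees for node-dependent demands.

Our approach is to make the communication decisions first. We cut the objects into groups that can be assigned *fractionally* with almost no violation, each group using only nodes on which it fits. A scheduling algorithm then treats the groups as indivisible jobs. The main difficulty is to find these groups without a loss that grows with the size of the system.

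Section 1.1 describes applications. Section 2 defines the problem, develops the algorithms and their analysis, and reviews related work. Section 3 treats other cost models and special workloads. Section 4 examines why simpler methods fail, and Section 5 concludes.

### 1.1 Motivating Applications

In a partitioned database, a transaction whose records lie on several servers needs a distributed commit. It is natural to count such transactions, however their records are divided. This cost is poorly described by pairs of records. If pair weights on $r$ records charge at least 1 for detaching any single record, then their total is at least $r/2$, and some division into two parts is charged at least $r/4$.

In a search engine, a keyword index uses disk space, memory, and processor time. These demands depend on the hardware that hosts it. Provisioning separately for different periods of the week turns each period into another resource. Thus $d$ can be large even when there are few physical resources.

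## 2 Algorithmic Foundation

### 2.1 Problem Definition and Hardness

Let $T$ be a set of $n\ge2$ objects and $N$ a set of $m\ge 2$ nodes. If object $i$ is placed on node $k$, it uses a fraction $s_{k,\ell}(i)\ge0$ of that node's capacity in resource $\ell\in\{1,\dots,d\}$. For $S\subseteq T$, write $s_{k,\ell}(S)=\sum_{i\in S}s_{k,\ell}(i)$. We say that $S$ *fits* $k$ if $s_{k,\ell}(S)\le1$ for all $\ell$.

The workload is a list $Q$ of nonempty sets $q\subseteq T$, called *operations*, with weights $w(q)\ge0$. A placement $f:T\to N$ *separates* $q$ if it is not constant on $q$. Define

$$\mathrm{cost}(f)=\sum_{q\in Q:\ f\text{ separates }q}w(q),\qquad \mathrm{load}(f)=\max_{k,\ell}\ s_{k,\ell}(f^{-1}(k)).$$

An instance is *feasible* if some placement has load at most 1, and OPT is the least cost of such a placement. The problem of [24] is the case of one resource, two-object operations, and demands equal to object size divided by node capacity.

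We write $\lambda(d)=\ln d'/\ln\ln d'$, where $d'=\max\{d,16\}$. The parameter $\varepsilon$ is fixed in all statements about running time.

Known hardness results limit both objectives.

- **Load.** When $Q$ is empty, the problem is unrelated-machine scheduling. For $d=1$, no constant factor below 2 is achievable in polynomial time under the Almost-Exponential Time Hypothesis. The randomized form of the hypothesis excludes randomized algorithms as well [4]. When $d$ is part of the input, no polynomial-time algorithm achieves $(\log d)^{1-\varepsilon}$ unless NP has zero-error quasi-polynomial-time algorithms [23].
- **Cost.** Demands that are either zero or very large encode a list of permitted nodes for each object. This is hypergraph labeling with color lists, which has no constant-factor approximation under the Unique Games Conjecture [9, 20].

### 2.2 A Randomized Solution Based on Offers

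An *offer* is a pair $(K,S)$ consisting of a node and a set of objects that it could host. The set $S$ *splits* $q$ if it contains some but not all of $q$.

An *offer scheme* consists of a distribution on offers, a number $\alpha>0$, and known numbers $u_{i,k}\ge0$, such that for all $i,k,\ell$:

- **(O1)** $S$ always fits $K$.
- **(O2)** $\Pr[i\in S]\ge\alpha$.
- **(O3)** $\Pr[K=k,\ i\in S]\le\alpha u_{i,k}$.
- **(O4)** $\sum_k u_{i,k}\le2$ and $\sum_i u_{i,k}\,s_{k,\ell}(i)\le1$.

We require that offers can be sampled in polynomial time and that $1/\alpha$ is polynomially bounded. Note that $\alpha\le1$ and $\Pr[i\in S]\le2\alpha$. The *split rate* of a nonempty set $q$ is

$$\sigma(q)=\Pr[S\text{ splits }q]/\alpha .$$

Sections 2.4 and 2.5 obtain schemes with small split rates from convex relaxations. We first show how to round any scheme.

Suppose we draw $\tau/\alpha$ offers and let each offer take a $1/\tau$ share of every object in it. This gives an approximate fractional placement. The members of $q$ receive identical shares except with probability at most $\tau\sigma(q)$. We want $\tau$ to be independent of $n$ and $m$, so some nodes will be overloaded. If we cancel their shares, the affected objects need room elsewhere. This overloads further nodes, and the cancellations may spread through the whole system.

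Algorithm 2.1 follows this cascade for $G$ generations and then *averages over the generations*. A node can be seriously overloaded only in the one generation in which the cascade reaches it. Averaging reduces this error to $1/G$. The shares that remain unassigned are left for a later round.

---

**Algorithm 2.1: ROUND$(r,G)$**

**Input:** unassigned shares $r_i\in[0,1]$ for $i\in T$, and an integer $G\ge20$.

**Returns:** newly assigned shares $y_{i,k}$ and remaining shares $r'_i$.

1. Set $\eta=1/G$, $\ \Lambda=5dG^2$, $\ M=\lceil 6G^3\ln\Lambda/\alpha\rceil$, and $\tau=\alpha M$.
2. Draw independent offers $(K_t,S_t)$ for $t=1,\dots,M$. Set
$$p_{i,k}=\tfrac1\tau\,\bigl|\{t:K_t=k,\ i\in S_t\}\bigr|,\qquad p_i(A)=\sum_{k\in A}p_{i,k}\quad(A\subseteq N).$$
3. Compute the reserved loads and the sampled loads,
$$R_{k,\ell}=\sum_i r_iu_{i,k}s_{k,\ell}(i),\qquad P_{k,\ell}=\sum_i r_ip_{i,k}s_{k,\ell}(i).$$
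Let $B_0=\{k: P_{k,\ell}>R_{k,\ell}+2\eta\text{ for some }\ell\}$.
4. For $g=0,\dots,G-1$, let
$$F_g=\{i:\ p_i(N\setminus B_g)<1-3\eta\},$$
$$B_{g+1}=B_g\cup\Bigl\{k:\ \sum_{i\in F_g}u_{i,k}s_{k,\ell}(i)>\eta\text{ for some }\ell\Bigr\}.$$
5. Return
$$y_{i,k}=\frac{r_i\,p_{i,k}}G\sum_{g=0}^{G-1}\mathbf 1[k\notin B_g],\qquad r'_i=\frac{r_i}G\sum_{g=0}^{G-1}\mathbf 1[i\in F_g].$$

---

The sets $B_g$ increase with $g$, and hence so do the sets $F_g$.

### 2.3 From Expected Loads to Guaranteed Loads

**Lemma 1** *On every run of Algorithm 2.1, for all $i,k,\ell$,*

$$\sum_k y_{i,k}+r'_i\ \ge\ r_i-3\eta, \tag{1}$$

$$\sum_i\bigl(y_{i,k}+r'_iu_{i,k}\bigr)s_{k,\ell}(i)\ \le\ R_{k,\ell}+4\eta. \tag{2}$$

**Proof:** The left side of (1) is $r_i$ times the average over $g$ of $p_i(N\setminus B_g)+\mathbf 1[i\in F_g]$. Every term in this average is at least $1-3\eta$, by the definition of $F_g$.

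The left side of (2) is the average over $g$ of

$$A_g=\mathbf 1[k\notin B_g]\,P_{k,\ell}+\sum_{i\in F_g}r_iu_{i,k}s_{k,\ell}(i).$$

If $k\in B_g$, then $A_g\le R_{k,\ell}$. If $k\notin B_{g+1}$, the first term is at most $R_{k,\ell}+2\eta$ and the second is at most $\eta$. The remaining case, $k\in B_{g+1}\setminus B_g$, occurs for at most one $g$. In that case $A_g\le R_{k,\ell}+2\eta+1$ by (O4). The average is therefore at most $R_{k,\ell}+3\eta+1/G$. ∎

We next show that the cascade rarely reaches a given object. The offers determine both where the cascade starts and how it travels, so these are not independent. We handle this by proving a bound that remains true when a few offers are fixed arbitrarily.

**Lemma 2** *For every input $r$ and every object $i$, we have $\Pr[r'_i>0]\le1/64$.*

**Proof:** A *restriction of size $a$* fixes $a$ of the $M$ offers to arbitrary values in the support of the distribution. The other offers remain independent and random. For $0\le g<G$, define:

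- $\pi_g$, the maximum of $\Pr[k\in B_g]$ over all nodes $k$ and all restrictions of size at most $G-g$;
- $\varphi_g$, the maximum of $\Pr[i\in F_g]$ over all objects $i$ and all restrictions of size at most $G-g-1$.

Let $\beta=\exp(-\eta^2\tau/3)$. Our parameters give $\beta\le\Lambda^{-2G}$ and $G\le\eta\tau$.

*The start of the cascade.* By (O1), each offer contributes a number in $[0,1]$ to $\tau P_{k,\ell}$. The fixed offers contribute at most $G\le\eta\tau$ in total. By (O3) and (O4), the contribution of the random offers has mean at most $\tau R_{k,\ell}\le\tau$. By the Chernoff bound, it exceeds its mean by more than $\eta\tau$ with probability at most $\beta$. A union bound over $\ell$ gives

$$\pi_0\le d\beta. \tag{3}$$

*From nodes to objects.* Take a restriction of size at most $G-g-1$. If $i\in F_g$, then $p_i(N)<1-2\eta$ or $p_i(B_g)>\eta$.

The number of random offers containing $i$ has mean at least $\alpha(M-G)\ge(1-\eta)\tau$. The first event therefore has probability at most $\beta$, again by the Chernoff bound.

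For the second event, write

$$\mathbb E[p_i(B_g)]=\frac1\tau\sum_{t=1}^M\Pr[i\in S_t,\ K_t\in B_g].$$

In term $t$, condition on the value of offer $t$. This yields a restriction of size at most $G-g$, under which $K_t$ is a fixed node. Term $t$ is thus at most $\pi_g\Pr[i\in S_t]$. Summing over the fixed and the random offers gives $\mathbb E[p_i(B_g)]\le\pi_g(G+2\alpha M)/\tau\le3\pi_g$. By Markov's inequality,

$$\varphi_g\le\beta+3G\pi_g. \tag{4}$$

*From objects to nodes.* Under a restriction of size at most $G-g-1$, (O4) shows that $\sum_{i\in F_g}u_{i,k}s_{k,\ell}(i)$ has mean at most $\varphi_g$. Markov's inequality and a union bound over $\ell$ give

$$\pi_{g+1}\le\pi_g+dG\varphi_g\qquad(g+1<G). \tag{5}$$

By (4) and (5), $\pi_{g+1}\le(1+3dG^2)\pi_g+dG\beta$. Induction from (3) yields $\pi_g\le\Lambda^gd\beta$. Hence

$$\varphi_{G-1}\le\beta+3Gd\,\Lambda^{G-1}\beta\le\Lambda^G\beta\le\Lambda^{-G}\le1/64 .$$

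Finally, $r'_i>0$ implies $i\in F_{G-1}$. ∎

**Theorem 1** *Given an offer scheme and $\varepsilon\in(0,1]$, one can compute in expected polynomial time a random partition of $T$ into groups $J$, together with numbers $\bar y_{J,k}\ge0$, such that:*

*(a) $\sum_k\bar y_{J,k}=1$ for every group $J$, and $\bar y_{J,k}>0$ only if $J$ fits $k$;*

*(b) $\sum_J\bar y_{J,k}\,s_{k,\ell}(J)\le1+\varepsilon$ for all $k,\ell$;*

*(c) every nonempty $q\subseteq T$ meets more than one group with probability at most $O(\varepsilon^{-3}\log(2d/\varepsilon))\cdot\sigma(q)$.*

*Properties (a) and (b) hold on every run.*

**Proof:** Start with $r_i=1$ for all $i$, and call $i$ *live* while $r_i>0$. In round $\nu=0,1,2,\dots$, run Algorithm 2.1 with fresh offers and $G_\nu=2^\nu\lceil20/\varepsilon\rceil$, and replace $r$ by $r'$. Stop when no object is live.

By Lemma 2, a given object is live at the start of round $\nu$ with probability at most $64^{-\nu}$. The value of $\tau$ in that round is

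$$\tau_\nu=O\bigl(16^\nu\varepsilon^{-3}\log(2d/\varepsilon)\bigr).$$

Round $\nu$ is executed with probability at most $n\,64^{-\nu}$. Its running time is at most $16^\nu$ times a polynomial in $\nu$ and the input size. The expected total time is therefore polynomial.

Let $Y_{i,k}$ be the sum of the shares $y_{i,k}$ over all rounds. We have $\sum_\nu1/G_\nu\le\varepsilon/10$, and the initial reserved loads are at most 1. Summing (1) and (2) over the rounds gives

$$\sum_kY_{i,k}\ge1-0.3\varepsilon,\qquad \sum_iY_{i,k}s_{k,\ell}(i)\le1+0.4\varepsilon. \tag{6}$$

The *signature* of $i$ is the set of pairs $(\nu,t)$ such that $i$ is live at the start of round $\nu$ and belongs to offer $t$ of that round. The groups are the classes of objects with equal signatures.

If the signatures of two objects agree through some round, then so do their values of $y$ and $r'$. This follows by induction on the round. If their common value of $r$ is zero, all their outputs are zero. Otherwise they lie in the same offers, so they have the same values $p_{i,k}$ and belong to the same sets $F_g$.

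We may thus define $\bar y_{J,k}=Y_{i,k}/\sum_{k'}Y_{i,k'}$ using any $i\in J$. If $Y_{i,k}>0$, then $i$ belonged, while live, to an offer with node $k$. That offer contains all of $J$, so (a) follows from (O1). Part (b) follows from (6), since $(1+0.4\varepsilon)/(1-0.3\varepsilon)\le1+\varepsilon$.

For (c), suppose that the signatures of the members of $q$ first differ in round $\nu$. All members enter this round with the same value of $r$. This value must be positive, and some offer of the round must split $q$. The offers are independent of earlier rounds, so this has probability at most $64^{-\nu}\tau_\nu\sigma(q)$. Summing over $\nu$ proves (c). ∎

The groups can now be scheduled without regard to communication. We use the following published results.

**Fact 1** *Suppose that jobs are fractionally assigned to nodes, each job only to nodes that it fits, and that all $md$ fractional loads are at most $R$, where $1\le R\le2$. Then:*

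*(a) an integral assignment with load at most $R+d$ can be found in polynomial time [14, 18];*

*(b) an integral assignment with load $O(\lambda(d))$ can be found in expected polynomial time [13].*

Both are rounding theorems for assignment problems whose constraint matrix has entries in $[0,1]$ and column sums at most $d$. They appear in this form as bounds (2) and (4) in the introduction of [13].

Combining Theorem 1 with Fact 1 loses a factor $\log d$ in the cost. We remove this factor by applying the combination to only an $O(1/\log d)$ fraction of the objects.

**Theorem 2** *There is an absolute constant $c_1$ with the following property. Given an offer scheme and $\varepsilon\in(0,1]$, one can compute in expected polynomial time a placement whose load is always at most $\min\{d+1+\varepsilon,\ c_1\lambda(d)\}$. It separates each nonempty $q\subseteq T$ with probability at most $O(\varepsilon^{-3}\log(2/\varepsilon))\cdot\sigma(q)$.*

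**Proof:** Let $d_0$ be a sufficiently large absolute constant. For $d\le d_0$, apply Theorem 1 and Fact 1(a). The load is at most $d+1+\varepsilon$, which is at most $c_1\lambda(d)$ if $c_1$ is large enough.

Suppose that $d>d_0$. Set

$$L=\ln d,\qquad M=\lceil(\ln L)/\alpha\rceil,\qquad\tau=\alpha M,\qquad\kappa=3L/\ln L,$$

so that $\ln L\le\tau\le\ln L+1$. Draw $M$ independent offers. Call a node $k$ *crowded* if $\sum_{t:K_t=k}s_{k,\ell}(S_t)>\kappa+1$ for some $\ell$. Place each object on the node of the first offer containing it, provided that there is such an offer and its node is not crowded. All other objects are *deferred*. This phase creates load at most $\kappa+1$.

Independently, compute a placement $f'$ of all objects by Theorem 1 with $\varepsilon=1$ and Fact 1(b). It has load $O(\lambda(d))$ and separates $q$ with probability $O(L)\,\sigma(q)$. Place the deferred objects according to $f'$. The total load is $O(\lambda(d))$, which is also at most $d$ when $d_0$ is large.

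We now bound the probability that object $i$ is deferred. It lies in no offer with probability at most $(1-\alpha)^M\le1/L$. Next, condition on the value $(k,S)$ of offer $t$. This offer contributes at most 1 to each resource of $k$. The other offers contribute independent amounts in $[0,1]$ with total mean at most $\tau$. By the Chernoff bound, $k$ is crowded with probability at most

$$d\,(e\tau/\kappa)^\kappa\le1/d.$$

The inequality holds for large $d$ because $\ln(\kappa/(e\tau))=(1-o(1))\ln L$. So $i$ lies in an offer with a crowded node with probability at most $2\alpha M/d\le1/L$. In total, $i$ is deferred with probability at most $2/L$.

The probability that some offer meets $q$ and the first such offer splits it is at most $\sum_{t\ge1}(1-\alpha)^{t-1}\alpha\sigma(q)=\sigma(q)$. In every other case, $q$ is either placed whole in the first phase or deferred whole. Since $f'$ is independent of the first phase, $q$ is separated with probability at most

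$$\sigma(q)+(2/L)\cdot O(L)\,\sigma(q)=O(\sigma(q)).\qquad∎$$

The loss in Theorem 2 does not depend on $n$, $m$, $d$, or $|q|$.

### 2.4 Operations of Arbitrary Size

We obtain offers from the relaxation in Figure 1. The variable $x_{i,j,k}$ indicates that both $i$ and $j$ are on node $k$, and $z_q$ indicates that $q$ is separated. We abbreviate

$$x_{i,k}=x_{i,i,k},\qquad\rho(i,j)=1-\sum_kx_{i,j,k}.$$

---

Minimize $\sum_{q\in Q}w(q)z_q$ subject to the following, for all $h,i,j\in T$, $k\in N$, $\ell\le d$, and $q\in Q$:

$$0\le x_{i,j,k}=x_{j,i,k}\le x_{i,k},\qquad\sum_kx_{i,k}=1 \tag{7}$$

$$\sum_is_{k,\ell}(i)\,x_{i,k}\le1 \tag{8}$$

$$\sum_is_{k,\ell}(i)\,x_{h,i,k}\le x_{h,k} \tag{9}$$

*Comment: (9) is the capacity constraint conditioned on $h$ being at $k$.*

$$\rho(i,j)\le\rho(i,h)+\rho(h,j) \tag{10}$$

$$\sum_k\Bigl(\max_{i\in q}x_{h,i,k}-\min_{i\in q}x_{h,i,k}\Bigr)\le z_q \tag{11}$$

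*Comment: (11) charges $q$ if the node of $h$ holds some but not all of $q$.*

**Figure 1.** The linear programming relaxation.

---

Auxiliary variables for the maxima and minima make this a linear program of polynomial size. Any placement $f$ of load at most 1 gives a solution of value $\mathrm{cost}(f)$. In particular, only the term $k=f(h)$ in (11) can be nonzero, and it vanishes unless $f$ separates $q$. The optimal value is therefore at most OPT.

Fix an optimal solution and a parameter $\delta\in(0,1/4]$. The function $\rho$ is a pseudometric. Taking $h=i$ in (11) shows that

$$\rho(i,j)\le z_q\quad\text{for all }i,j\in q. \tag{12}$$

A *region partition* is a partition of $T$ into possibly empty sets $T_h$, indexed by $h\in T$, such that $\rho(h,i)\le\delta^2$ for all $i\in T_h$. The next lemma is the standard construction of [7].

**Lemma 3** *One can sample in polynomial time a region partition in which each $q\in Q$ meets more than one region with probability at most $(1+\ln n)z_q/\delta^2$.*

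**Proof:** Choose a radius $\xi$ uniformly from $[0,\delta^2]$ and an independent uniformly random order of $T$. Put $i$ in $T_h$ for the first $h$ with $\rho(h,i)\le\xi$.

Let $a_h=\min_{i\in q}\rho(h,i)$, and list the objects $h$ by increasing $a_h$. If $q$ meets several regions, then the first ball in the random order that meets $q$ does not contain it. Suppose that its center $h$ has position $t$ in the list. By (12), $a_h\le\xi<a_h+z_q$. Also, $h$ precedes the first $t-1$ objects of the list in the random order, because their balls meet $q$ too. These two events are independent, and their joint probability is at most $z_q/(\delta^2t)$. Summing over $t$ proves the lemma. ∎

**Lemma 4** *Every region partition yields an offer scheme for the scaled demands $(1-\delta)^2s$, in which $\sigma(q)\le2z_q/\delta$ for each $q\in Q$ that lies within one region.*

**Proof:** Choose $h\in T$ uniformly, and then choose $K=k$ with probability $x_{h,k}$. Independently choose $\theta$ uniformly from $[1-\delta,1]$. Offer the set

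$$S=\{i\in T_h:\ x_{h,i,K}\ge\theta\,x_{h,K}\}.$$

Set $\alpha=(1-\delta)/n$ and $u_{i,k}=x_{i,k}/(1-\delta)^2$.

By (9), $s_{K,\ell}(S)\le1/\theta\le1/(1-\delta)$, which gives (O1) for the scaled demands. Property (O4) follows from (7), (8), and $(1-\delta)^{-2}\le2$.

Let $i\in T_h$. Object $i$ can be offered only when $h$ is chosen. Given that choice,

$$\Pr[i\notin S]\le\sum_{k:\,x_{h,k}>0}x_{h,k}\cdot\frac{1-x_{h,i,k}/x_{h,k}}{\delta}=\frac{\rho(h,i)}\delta\le\delta .$$

This proves (O2).

If $i$ can be offered with node $k$, then $(1-\delta)x_{h,k}\le x_{h,i,k}\le x_{i,k}$. Hence

$$\Pr[K=k,\ i\in S]\le\frac{x_{i,k}}{(1-\delta)n}=\alpha u_{i,k},$$

which is (O3).

Finally, let $q\subseteq T_h$. The offer splits $q$ only if $h$ is chosen and

$$\min_{i\in q}x_{h,i,K}<\theta x_{h,K}\le\max_{i\in q}x_{h,i,K}.$$

Given $h$ and $K=k$, the number $\theta x_{h,k}$ is uniform on an interval of length $\delta x_{h,k}$. Averaging over $k$ and using (11), we find that $q$ is split with probability at most $z_q/(\delta n)$. Dividing by $\alpha$ gives the bound on $\sigma(q)$. ∎

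**Theorem 3 (Main result)** *There is an absolute constant $c$ such that, for every fixed $\varepsilon\in(0,1]$, a randomized algorithm with expected polynomial running time does the following. Given any feasible instance, with operations of arbitrary sizes, it returns a placement $f$ that always satisfies*

$$\mathrm{load}(f)\le\min\{d+1+\varepsilon,\ c\,\lambda(d)\},$$

*and whose expected cost is at most*

$$O\bigl(\varepsilon^{-2}\log n+\varepsilon^{-4}\log(2/\varepsilon)\bigr)\cdot\mathrm{OPT}.$$

**Proof:** Let $c=2c_1$. Choose an absolute constant $d_1\ge 1$ such that $c\lambda(d)\le d+1$ for all $d>d_1$, and set $\delta=\varepsilon/(4d_1+6)$. Solve the relaxation, sample a region partition by Lemma 3, and form the offer scheme of Lemma 4. Apply Theorem 2 with parameter $\delta$.

In terms of the original demands, the load is at most

$$(1-\delta)^{-2}\min\{d+1+\delta,\ c_1\lambda(d)\}.$$

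This is at most $c\lambda(d)$, which settles the case $d>d_1$. For $d\le d_1$, it is also at most $(1+4\delta)(d+1+\delta)\le d+1+\varepsilon$.

If $q$ is separated, then either it meets several regions, or it lies in one region and the rounding separates it. By Lemmas 3 and 4 and Theorem 2, the total probability is at most

$$\frac{(1+\ln n)z_q}{\delta^2}+O\bigl(\delta^{-3}\log(2/\delta)\bigr)\cdot\frac{2z_q}\delta .$$

Multiplying by $w(q)$ and summing over $Q$ proves the cost bound. ∎

### 2.5 Two-Object Operations

When all operations have two objects, a semidefinite program gives better offers. The relaxation and the construction of offers below follow [19], except that we keep the $d$ resources separate. The improvement in load comes from Theorem 2.

Introduce vectors $v_{i,k}$, and require the numbers $x_{i,j,k}=\langle v_{i,k},v_{j,k}\rangle$ to satisfy (7)–(9). For each $k$, require the squared distances on $\{v_{i,k}:i\in T\}\cup\{0\}$ to satisfy the triangle inequality. Minimize

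$$\frac12\sum_{\{i,j\}\in Q}w(\{i,j\})\sum_k\|v_{i,k}-v_{j,k}\|^2 .$$

The one-dimensional vectors $v_{i,k}=\mathbf 1[f(i)=k]$ show that the optimum is at most OPT. As is customary, we disregard the numerical error in solving this program. We use the *orthogonal separators* of [5, 8], as stated in [19, Appendix A].

**Fact 2** *Fix $\delta\in(0,1)$ and let $\Gamma\ge2$. Let $v_1,\dots,v_n$ have length at most 1, and suppose that the squared distances on these vectors and $0$ satisfy the triangle inequality. In time polynomial in the input size and $\Gamma$, one can sample a set $U$ such that:*

- *$\Pr[i\in U]=\gamma\|v_i\|^2$;*
- *$\Pr[i,j\in U]\le\gamma\min\{\|v_i\|^2,\|v_j\|^2\}/\Gamma$ whenever $\|v_i-v_j\|^2\ge\delta\min\{\|v_i\|^2,\|v_j\|^2\}$;*
- *$\Pr[i\in U,\ j\notin U]\le\gamma D\|v_i-v_j\|^2$.*

*Here $\gamma=1/n$ and $D=O_\delta(\sqrt{\log n\log\Gamma})$.*

**Lemma 5** *Fix $\delta\in(0,1/4]$. For a feasible instance with two-object operations, one can construct in polynomial time an offer scheme for the demands $(1-\delta)^2s$ such that $\sum_qw(q)\sigma(q)\le O_\delta(\sqrt{\log n\log(md)})\cdot\mathrm{OPT}$.*

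**Proof:** Choose $K$ uniformly. Sample $U$ from the vectors $v_{i,K}$ with $\Gamma=2md/\delta^3$. Independently choose $\theta$ uniformly from $[\delta/(2m),\delta/m]$, and let $U'=\{i\in U:x_{i,K}\ge\theta\}$. Offer $S=U'$ if this set fits $K$ under the scaled demands, and offer $S=\emptyset$ otherwise. With $\alpha=(1-\delta)^2\gamma/m$ and $u_{i,k}=x_{i,k}/(1-\delta)^2$, properties (O1), (O3), and (O4) are immediate.

For (O2), fix $i,k$ with $x_{i,k}\ge\delta/m$, and condition on $K=k$ and $i\in U$. Then $i\in U'$. Call $j$ *near* if $\|v_{i,k}-v_{j,k}\|^2<\delta x_{i,k}$, and *far* otherwise.

By (7), $x_{i,k}-x_{i,j,k}\le\|v_{i,k}-v_{j,k}\|^2$. A near object therefore has $x_{i,j,k}\ge(1-\delta)x_{i,k}$. By (9), the near objects have total demand at most $1/(1-\delta)$ in each resource.

A far object belongs to $U$ with conditional probability at most $1/\Gamma$. By (8), the objects with $x_{j,k}\ge\delta/(2m)$ have total demand at most $2m/\delta$ in each resource. So the far objects in $U'$ have demand above $\delta$ in some resource with probability at most $2md/(\delta^2\Gamma)=\delta$.

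Since $1/(1-\delta)+\delta\le(1-\delta)^{-2}$, we have $i\in S$ with conditional probability at least $1-\delta$. The values $x_{i,k}$ that are at least $\delta/m$ sum to at least $1-\delta$. Hence $\Pr[i\in S]\ge(1-\delta)^2\gamma/m=\alpha$.

It remains to bound the split rates. Given $K=k$, the set $U$ splits $\{i,j\}$ with probability at most $2\gamma D\|v_{i,k}-v_{j,k}\|^2$. Otherwise, $S$ can split the pair only if both objects are in $U$ and $\theta$ lies between $x_{i,k}$ and $x_{j,k}$. The smaller of these two values must then be at most $\delta/m$. This event thus has probability at most

$$\gamma\,\frac\delta m\cdot\frac{2m}\delta\,|x_{i,k}-x_{j,k}|\le2\gamma\|v_{i,k}-v_{j,k}\|^2 .$$

It follows that $\sigma(\{i,j\})\le4(D+1)\sum_k\|v_{i,k}-v_{j,k}\|^2$. Summing with the weights $w$ completes the proof. ∎

**Theorem 4** *For fixed $\varepsilon\in(0,1]$ and feasible instances in which every operation has two objects, the load bound of Theorem 3 can be achieved in expected polynomial time with expected cost $O_\varepsilon(\sqrt{\log n\log(md)})\cdot\mathrm{OPT}$.*

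**Proof:** Choose $\delta$ as in the proof of Theorem 3, and apply Theorem 2 with parameter $\delta$ to the scheme of Lemma 5. The load calculation is unchanged. ∎

### 2.6 Related Work

With one resource and two-object operations, the problem of [24] is a weighted form of nonuniform graph partitioning. For unit sizes, Krauthgamer, Naor, Schwartz, and Talwar [16] gave cost ratio $O(\log n)$ with constant load. Olver, Räcke, and Schmid [22] recently reduced the load to $1+\varepsilon$. Their load bound is better than ours in that special case. It cannot extend to node-dependent demands, by the hardness results in Section 2.1. Amir et al. [2] studied several resources on identical nodes.

The closest work is that of Makarychev and Makarychev [19], who introduced the capacity model used here. They sample sets that fit, evict the oldest contents of an overloaded node, and place the evicted objects again. This gives load $5+\varepsilon$. They handle $d$ resources by merging them into one, at the cost of a further factor $d$. Theorem 4 has the same cost ratio as theirs whenever $d$ is polynomial in $m$, and it reaches the scheduling bounds on load. Balanced and capacitated metric labeling [3, 21] allow general distances between nodes, but their load guarantees grow with the number of nodes.

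For identical nodes, logarithmic cost ratios follow from spreading metrics [10]. Lee [17] obtained such a ratio for the problem of deleting vertices to leave small components, which is closely related to cutting hyperedges. For operations of unbounded size with node-dependent demands, we know of no earlier polylogarithmic cost ratio with constant load.

Several ingredients of our proofs are established techniques. Accepting the first offer is the correlated rounding of Kleinberg and Tardos [15]. Constraints (8) and (9) are linear counterparts of constraints in [5, 19]. Forming regions of small radius and then rounding relative to their centers resembles the unique games algorithm of Gupta and Talwar [12]. Postponing the neighborhood of a failure to a later phase goes back to Beck [6]. Our contributions are the averaged cascade and its analysis, the rounding theorems built on it, and the use of constraint (11) to obtain offers for operations of any size.

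## 3 Additional Systems Issues

### 3.1 Intersection and Union Costs

The search applications in [24] measure communication in bytes. Such costs reduce to two-object operations by elementary arguments (see [11] for related reductions).

Suppose that an intersection visits objects $i_1,\dots,i_r$ in a fixed order and carries its intermediate result along. It pays the size of the $t$-th intermediate result exactly when $i_t$ and $i_{t+1}$ are on different nodes. This is a sum of pair costs.

Suppose that a union gathers $W$ bytes at the node that already holds the most of them. If node $k$ holds a fraction $a_k$, the cost is $W(1-\max_ka_k)$. We have

$$1-\max_ka_k\ \le\ 1-\sum_ka_k^2\ \le\ 2\bigl(1-\max_ka_k\bigr).$$

Moreover, $W(1-\sum_ka_k^2)$ is the sum, over separated pairs, of $2/W$ times the product of their sizes. So the union cost is within a factor 2 of a sum of pair costs. Theorems 3 and 4 therefore apply to any mixture of these intersections and unions.

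### 3.2 Special Workloads

The factor $\log n$ in Theorem 3 arises only in Lemma 3. Better region partitions thus give better ratios.

**Corollary 1** *For fixed $\varepsilon$ and feasible instances, the load bound of Theorem 3 can be achieved in expected polynomial time with expected cost ratio:*

*(a) $O_\varepsilon(\log b)$, given $b\ge2$ such that no set of more than $b$ objects fits any node;*

*(b) $O_{\varepsilon,H}(1)$, if the bipartite incidence graph of objects and operations excludes a fixed minor $H$.*

**Proof:** For (a), add the valid constraints $\sum_j(1-\rho(i,j))\le b$ for all $i$. Every ball of radius $1/2$ then has at most $2b$ objects. If $z_q\ge\delta^2$, the probability that $q$ meets several regions is trivially at most $z_q/\delta^2$. Otherwise, every center whose ball can meet $q$ lies within distance $2\delta^2\le1/2$ of a fixed member of $q$. The sum in Lemma 3 then has at most $2b$ terms.

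For (b), give each incidence edge $(i,q)$ length $z_q/2$. By (10) and (12), the path distance between two objects is at least their distance under $\rho$. An $H$-minor-free graph has an efficiently samplable partition into parts of diameter at most $\delta^2$ in its path metric, such that a ball of radius $t$ is divided with probability $O_H(t/\delta^2)$ [1]. Take the objects of each part as a region, with any one of them as its center. The members of $q$ lie in a ball of radius $z_q/2$, so this partition can replace that of Lemma 3. ∎

### 3.3 Placement Restrictions and Other Constraints

Some objects may be permitted only on certain nodes. Giving an object a sufficiently large demand on all other nodes enforces this exactly, because our load bound holds on every run. In particular, Theorem 3 gives an $O(\log n)$-approximation for hypergraph labeling with color lists, regardless of the number of colors and the sizes of the hyperedges.

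Our resources must be additive over objects. A limit on the traffic between a node and the other nodes is not of this form, and our theorems do not cover it. Our ratios also do not apply to the objective that charges a large operation once for every additional node it touches.

## 4 An Analytical Case Study

Three examples show why the simpler approaches do not give our bounds.

**Expected capacity alone.** Consider a feasible instance of the problem in [24] whose pairs of positive weight form a connected graph. The relaxation used there has placement variables $x_{i,k}$ and no counterpart of (9). Making $x_{i,k}$ proportional to the capacity of $k$ gives a solution of cost zero. Every optimal solution therefore gives all objects the same fractional assignment, and the rounding of [24] puts them all on one node. With $m$ identical nodes and no spare capacity, each node has expected load 1, yet every run has load $m$. In Figure 1, a solution of cost zero on a connected workload has $\rho=0$ everywhere. Constraint (9) then requires that all of $T$ fit on one node.

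**Accepting the first offer.** Take $m$ objects, each of which fills any one of $m$ nodes. Offering a uniformly random object with a uniformly random node is an offer scheme with $\alpha=u_{i,k}=1/m$. If each object accepts its first offer, the objects are placed independently. The load is then $\Theta(\log m/\log\log m)$ with high probability. Theorem 2 obtains load at most $2+\varepsilon$ from the same scheme.

**Merging resources.** Take $d$ objects that each use the whole of a different resource. Together they fit on one node. If every demand vector is replaced by its largest coordinate, they become indistinguishable from $d$ objects that all use the same resource. A merged capacity that admits the first set also admits the second, which has load $d$. Our algorithms keep the resources separate throughout.

## 5 Summary

We studied correlation-aware placement with operations of arbitrary size, node-dependent demands, and several additive resources. For feasible instances, the weight of nonlocal operations can be approximated within $O(\log n)$ in expectation. On every run, the load is at most $2+\varepsilon$ for one resource and $O(\log d/\log\log d)$ for many. Up to $\varepsilon$ and a constant factor respectively, these are the best load bounds known when communication is ignored.

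Both this result and the sharper ratio for two-object operations come from one rounding theorem, whose loss depends only on $\varepsilon$. Any construction of offers with smaller split rates would therefore improve the cost ratio while keeping the same load guarantees.
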